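\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\DeclareMathOperator{\rank}{rank}

\title{A Short Proof of the Discrete Polymatroidal Characterization of Vector Linear Solvability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We revisit a theorem of Muralidharan and Rajan: the networks with a $k$-dimensional vector linear solution over $\mathbb{F}_q$ are exactly those which are \textit{discrete polymatroidal} with respect to an $\mathbb{F}_q$-representable discrete polymatroid whose largest singleton rank is $k.$ A short, self-contained proof of the full theorem is given. The solution is obtained from an arbitrary representation in one step, by multiplying with a left inverse of the matrix belonging to the messages. This removes the restriction of the ground set, the induction over the edges and the computation of the total rank on which the original proof rests.
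\end{abstract}

\section{Introduction and Background}
Ahlswede et al.~\cite{Ah} showed that coding at the nodes of a network can achieve rates which routing cannot. Scalar linear codes over large fields suffice for multicast \cite{Li}, and such codes were described algebraically in \cite{KoMe}. For general demands, there are networks which have a vector linear solution but no scalar linear one \cite{MeEfHoKa}.

Dougherty, Freiling and Zeger \cite{DoFrZe} defined matroidal networks and proved that a scalar linear solution makes a network matroidal with respect to a representable matroid. Kim and M\'edard \cite{KiMe} proved the converse, and Gupta and Rajan \cite{GuRa} extended the equivalence to sinks which demand linear functions.

Muralidharan and Rajan \cite[Theorem 1]{MuRa} obtained the corresponding equivalence for vector linear solutions, with the discrete polymatroids of Herzog and Hibi \cite{HeHi} in place of matroids. They treated fractional solutions in \cite{MuRaFrac,MuRaIndex}. Most of the proof in \cite{MuRa} is spent on showing that the matrix which represents the messages can be taken to be square, so that it can be inverted.

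The present paper starts from the observation that this matrix need not be square. Its contributions are the following:
\begin{itemize}
\item The theorem of \cite{MuRa} is proved for every $k$ and $q,$ with no induction and no auxiliary lemma. The only tools are the equality of row and column rank and the rank--nullity theorem (Section III).
\item The proof is compared with the earlier ones. An example with a directed cycle shows that the main intermediate claim of \cite{MuRa} is not being used implicitly (Section IV).
\end{itemize}
The simplification lies in the passage from a polymatroid to a solution. Its closest precedent is the scalar argument of \cite{KiMe,GuRa}, where surplus dimensions are turned into dummy messages and later discarded. For the other direction we keep the construction of \cite{DoFrZe,MuRa} and write out its verification.

\textbf{\textit{Notations:}}
We write $[n]=\{1,\dots,n\}.$ The $i$th unit vector is $\epsilon_i,$ and $I_r$ is the identity matrix of order $r.$ Given matrices $A_e$ with the same number of rows and a set $X$ of indices, $A_X$ is the matrix formed by placing the $A_e,$ $e\in X,$ side by side in increasing order of $e.$ The matrix $A_\emptyset$ has no columns and has rank zero.

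\section{Preliminaries}
The model is that of \cite{MuRa}, written in matrix form.

\subsection{Network Coding}
A network is a finite directed acyclic graph with vertex set $\mathcal{V}$ and edge set $\mathcal{E}=[l].$ The edges in $\mathcal{S}=[m]$ are the input edges, and the others are intermediate edges. Input edge $i$ brings a message $x_i,$ a row vector in $\mathbb{F}_q^k,$ into the network. We put $x=[x_1\;\cdots\;x_m].$ Each vertex $v$ demands the messages indexed by a set $\delta(v)\subseteq\mathcal{S}.$ The set $In(v)$ consists of the edges of either kind which enter $v.$ The set $Out(v)$ consists of the intermediate edges which leave $v,$ together with the elements of $\delta(v).$

\begin{definition}
A $k$-dimensional vector linear solution over $\mathbb{F}_q$ assigns to each edge $e$ a $km\times k$ matrix $M_e$ over $\mathbb{F}_q,$ so that $e$ carries $xM_e,$ subject to three conditions:
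\begin{itemize}
\item[] (N1) $M_{\mathcal{S}}=I_{km},$ that is, $xM_i=x_i$ for $i\in\mathcal{S}.$
\item[] (N2) If $j\in\delta(v),$ then $xM_j$ is a function of $xM_{In(v)}.$
\item[] (N3) If $j$ is an intermediate edge leaving $v,$ then $xM_j$ is a linear function of $xM_{In(v)}.$
\end{itemize}
\end{definition}
The decoding functions in (N2) are not assumed to be linear.

\subsection{Discrete Polymatroids}
We use the description of discrete polymatroids by their rank functions \cite{HeHi}, \cite[Section II-B]{MuRa}.

\begin{definition}
Let $\rho:2^{[n]}\to\mathbb{Z}_{\geq0}$ be nondecreasing and submodular, with $\rho(\emptyset)=0.$ The discrete polymatroid $\mathbb{D}$ with rank function $\rho$ consists of the vectors $u\in\mathbb{Z}_{\geq0}^n$ such that
\begin{equation}
\label{eq:member}
\sum_{i\in X}u_i\leq\rho(X)\quad\text{for all }X\subseteq[n].
\end{equation}
The largest of the numbers $\rho(\{i\})$ is denoted by $\rho_{max}(\mathbb{D}).$
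\end{definition}

\begin{definition}
Subspaces $V_1,\dots,V_n$ of some space $\mathbb{F}_q^d$ represent $\mathbb{D}$ if $\rho(X)=\dim\sum_{i\in X}V_i$ for all $X\subseteq[n].$ When such subspaces exist, $\mathbb{D}$ is representable over $\mathbb{F}_q.$
\end{definition}
Every finite list of subspaces of $\mathbb{F}_q^d$ represents a discrete polymatroid. Submodularity comes from the identity $\dim(U+U')+\dim(U\cap U')=\dim U+\dim U'.$

\section{Vector Linear Solutions and Representable Discrete Polymatroids}

\begin{definition}[\cite{MuRa}]
Let $\mathbb{D}$ be a discrete polymatroid on $[n]$ with rank function $\rho.$ A network is discrete polymatroidal with respect to $\mathbb{D}$ when some map $f:\mathcal{E}\to[n]$ has these properties:
\begin{itemize}
\item[] (DN1) The restriction of $f$ to $\mathcal{S}$ is injective.
\item[] (DN2) The vector $\rho_{max}(\mathbb{D})\sum_{i\in f(\mathcal{S})}\epsilon_i$ lies in $\mathbb{D}.$
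\item[] (DN3) At every vertex $v,$
\[
\rho(f(In(v)\cup Out(v)))=\rho(f(In(v))).
\]
\end{itemize}
\end{definition}

\begin{theorem}[Muralidharan and Rajan \cite{MuRa}]
\label{thm:main}
For any network, any finite field $\mathbb{F}_q$ and any integer $k\geq1,$ a $k$-dimensional vector linear solution over $\mathbb{F}_q$ exists if and only if the network is discrete polymatroidal with respect to some $\mathbb{F}_q$-representable $\mathbb{D}$ with $\rho_{max}(\mathbb{D})=k.$
\end{theorem}

In the proof we take $m\geq1.$\footnote{If $m=0,$ both statements hold trivially. For the second, take $V_1=0$ and $V_2=\mathbb{F}_q^k,$ and map every edge to $1.$}

\begin{IEEEproof}
\emph{If part.} Let $V_1,\dots,V_n\subseteq\mathbb{F}_q^d$ represent $\mathbb{D},$ and let $f$ satisfy (DN1)--(DN3). Since $\dim V_{f(e)}\leq k,$ we can choose for each edge $e$ a $d\times k$ matrix $A_e$ with column span $V_{f(e)}.$ Then $\rank A_X=\rho(f(X))$ for all $X\subseteq\mathcal{E}.$

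Apply \eqref{eq:member} to the vector in (DN2) and the set $f(\mathcal{S}),$ which has $m$ elements by (DN1). This gives $\rank A_{\mathcal{S}}\geq km.$ The rows of $A_{\mathcal{S}}$ therefore span $\mathbb{F}_q^{km},$ so $LA_{\mathcal{S}}=I_{km}$ for some $km\times d$ matrix $L.$ Put
\begin{equation}
\label{eq:code}
M_e=LA_e,\qquad e\in\mathcal{E}.
\end{equation}
Then (N1) holds. For $j\in Out(v),$ (DN3) shows that appending $A_j$ to $A_{In(v)}$ does not raise the rank, so $A_j=A_{In(v)}W$ for some matrix $W.$ Multiplying on the left by $xL$ gives $xM_j=(xM_{In(v)})W,$ which proves (N2) and (N3).

\emph{Only if part.} Given a solution, let $\mathbb{D}$ be the discrete polymatroid on $\mathcal{E}$ represented by the column spans of the $M_e,$ so that $\rho(X)=\rank M_X.$ Let $f$ be the identity map, which satisfies (DN1). By (N1), $M_X$ contains $k|X\cap\mathcal{S}|$ distinct columns of $I_{km}.$ Hence
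\begin{equation}
\label{eq:lower}
k|X\cap\mathcal{S}|\leq\rho(X)\quad\text{for all }X\subseteq\mathcal{E}.
\end{equation}
In particular $\rho(\{1\})\geq k.$ Each $M_e$ has $k$ columns, so $\rho_{max}(\mathbb{D})=k,$ and \eqref{eq:lower} is then exactly (DN2).

If $xM_{In(v)}=0,$ then $v$ receives the same symbols as when all the messages are zero. By (N2) and (N3), it follows that $xM_j=0$ for all $j\in Out(v).$ Thus $M_{In(v)}$ and $M_{In(v)\cup Out(v)}$ have the same left null space, and hence the same rank. This is (DN3).
\end{IEEEproof}

\section{Comparison with Earlier Proofs}

\subsection{The Vector Case}
The proof of the if part in \cite{MuRa} goes through three stages before it defines a code.
\begin{enumerate}
\item The polymatroid is replaced by its restriction to $f(\mathcal{E}),$ and (DN1)--(DN3) are verified again.
\item An induction along an ancestral ordering of the edges, followed by a chain of submodular inequalities, gives
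\begin{equation}
\label{eq:total}
\rho(f(\mathcal{E}))=km.
\end{equation}
\item By \eqref{eq:total}, the representation can be placed in $\mathbb{F}_q^{km},$ where $A_{\mathcal{S}}$ is square and invertible. It is then replaced by another representation of the same polymatroid in which $A_{\mathcal{S}}=I_{km}.$
\end{enumerate}
The proof for fractional solutions in \cite{MuRaFrac} has the same three stages. After them, (DN3) is read as a linear relation, as it is here.

These stages ensure that the code has the same ranks as the polymatroid, that is, $\rank M_X=\rho(f(X))$ for every set $X$ of edges. Theorem~\ref{thm:main} does not ask for this. Apart from (N1), a solution needs only the relations $A_j=A_{In(v)}W,$ and these survive left multiplication by any matrix, invertible or not. So all three stages can be replaced by the choice of $L.$

Our proof never uses acyclicity. This gives a way to confirm that it does not depend on \eqref{eq:total}.

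\begin{example}
For this example only, allow directed cycles and keep (N1)--(N3) as the definition of a solution. (They are then only consistency conditions, and say nothing about causality.) Let $k=2$ and $m=1.$ Input edge $1$ enters a vertex $a,$ edges $2$ and $3$ go from $a$ to $b,$ and edge $4$ goes from $b$ to $a.$ Vertex $b$ demands $x_1.$ Put
\[
A_1=A_2=\begin{bmatrix}1&0\\0&1\\0&0\end{bmatrix},\qquad
A_3=A_4=\begin{bmatrix}0&0\\0&0\\1&0\end{bmatrix}.
\]
Let $\mathbb{D}$ be represented by the column spans $V_1$ of $A_1$ and $V_2$ of $A_3.$ Set $f(1)=f(2)=1$ and $f(3)=f(4)=2.$ Then $\rho_{max}(\mathbb{D})=2,$ $(2,0)\in\mathbb{D}$ and $f(In(a))=f(In(b))=\{1,2\},$ so (DN1)--(DN3) hold.

Here $\rho(f(\mathcal{E}))=3>km,$ so \eqref{eq:total} is false. Our proof still applies. With $L=[\,I_2\;\;0\,],$ formula \eqref{eq:code} gives $M_1=M_2=I_2$ and $M_3=M_4=0,$ which routes $x_1$ along edge $2.$
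\end{example}

\subsection{The Scalar Case}
For $k=1,$ Kim and M\'edard \cite[Section V]{KiMe} also avoid an induction. They remove redundant rows from the representation, extend $f(\mathcal{S})$ to a basis of the matroid and bring the matrix to standard form. They then enlarge the network with a dummy message for each added basis element, solve the enlarged network and remove the dummy messages. In \cite[Theorem 1]{GuRa}, the last step is carried out by deleting rows of the encoding vectors.

Row reduction followed by this deletion amounts to multiplication by one particular left inverse of $A_{\mathcal{S}}.$ Formula \eqref{eq:code} may therefore be seen as a distillation of their argument. Using only the equation $LA_{\mathcal{S}}=I_{km}$ removes the standard form, the enlarged network and the return to the original network. It also covers every $k$ at once. The use of dummy messages would have to be adapted for $k>1,$ since the surplus $\rho([n])-km$ need not be a multiple of $k.$

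\section{Discussion}
The characterization of vector linear solvability in \cite{MuRa} has been proved directly from the definitions. Conditions (DN1) and (DN2) give the message matrix a left inverse, and (DN3) gives linear relations which this left inverse preserves. The matrices $W$ in the proof are chosen without reference to $L.$ Hence the local encoders and the decoders can be read off from any representation as it stands, and $L$ is needed only to write down the global encoding matrices.

\begin{thebibliography}{11}
\bibitem{Ah}
R. Ahlswede, N. Cai, S.-Y. R. Li and R. W. Yeung, ``Network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, no.~4, pp.~1204--1216, 2000.
\bibitem{Li}
S.-Y. R. Li, R. W. Yeung and N. Cai, ``Linear network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~2, pp.~371--381, 2003.
\bibitem{KoMe}
R. Koetter and M. M\'edard, ``An algebraic approach to network coding,'' \emph{IEEE/ACM Trans. Netw.}, vol.~11, no.~5, pp.~782--795, 2003.
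\bibitem{MeEfHoKa}
M. M\'edard, M. Effros, T. Ho and D. Karger, ``On coding for non-multicast networks,'' in \emph{Proc. 41st Allerton Conf. on Communication, Control and Computing}, 2003.
\bibitem{DoFrZe}
R. Dougherty, C. Freiling and K. Zeger, ``Networks, matroids, and non-Shannon information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~6, pp.~1949--1969, 2007.
\bibitem{KiMe}
A. Kim and M. M\'edard, ``Scalar-linear solvability of matroidal networks associated with representable matroids,'' arXiv:1004.0727, 2010.
\bibitem{GuRa}
A. Gupta and B. S. Rajan, ``Scalar solvability of network computation problems and representable matroids,'' arXiv:1607.00490, 2016.
\bibitem{MuRa}
V. T. Muralidharan and B. S. Rajan, ``On the vector linear solvability of networks and discrete polymatroids,'' arXiv:1301.3003, 2013.
\bibitem{HeHi}
J. Herzog and T. Hibi, ``Discrete polymatroids,'' \emph{J. Algebraic Combin.}, vol.~16, pp.~239--268, 2002.
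\bibitem{MuRaFrac}
V. T. Muralidharan and B. S. Rajan, ``Linear fractional network coding and representable discrete polymatroids,'' arXiv:1304.0355, 2013.
\bibitem{MuRaIndex}
V. T. Muralidharan and B. S. Rajan, ``Linear network coding, linear index coding and representable discrete polymatroids,'' arXiv:1306.1157, 2013.
\end{thebibliography}
\end{document}
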